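\documentclass[12pt,fleqn]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}

\title[From mean-field stability to complete convergence]{From mean-field stability to complete convergence: Kac pair interactions and the generalized contact process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
We study lattice systems with finitely many states and symmetric Kac pair interactions of large but fixed range. Suppose that a positive, irreducible fixed point of the mean-field equations is linearly stable and invades arbitrary surroundings from a large droplet. We prove that large droplets of the particle system then converge to one and the same stationary measure, up to an error exponentially small in their radius. No monotonicity, reversibility or duality is needed. For the generalized contact process with $k$ inactive levels this gives complete convergence from every initial configuration, and all stationary measures, when the range is large and either $k=2$, $\lambda>1$, or $k\ge3$, $\lambda>3-2/k$. For $k=2$ the threshold $1$ is sharp. We also show that for the exponential kernel the mean-field equations have at most one front joining the resting and sustaining states.

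\section{Introduction}

We are concerned with the long time behavior of the stochastic system that Chariker and Lebowitz \cite{CL} modeled on integrate-and-fire neurons. Each site $x$ of $X=\gamma\Z^d$, $d\ge1$, carries a voltage $\eta(x)\in\{0,\dots,k\}$, and is called active when $\eta(x)=k$. An active site is reset to $0$ at rate $1$. A site at $j<k$ moves to $j+1$ at rate $\lambda k\sum_y p(x-y)\mathbf 1\{\eta(y)=k\}$, where
\[
p(0)=0,\qquad p(x)=J(x)\Big/\sum_{y\in X\setminus\{0\}}J(y)\quad (x\ne0).
\]
The function $J\ge0$ is bounded, even, zero outside $[-1,1]^d$, and bounded away from zero near the origin. With $N=\gamma^{-d}$ we thus have $p\le C/N$ everywhere, and $p\ge c/N$ at the sites $x\neq0$ of a fixed neighborhood of the origin.

For $k=1$ this is the contact process. Its critical value tends to $1$ as $\gamma\to0$ \cite{BDS}, and its limiting behavior is described by the complete convergence theorem \cite{BG}. These results rest on monotonicity. For $k\ge2$ the reset destroys the ordering of configurations, and every configuration without active sites is absorbing. The limit $\gamma\to0$ over bounded times was derived in \cite{CDLP}. It was shown in \cite{CL} that for $\lambda>1$ the limiting equations have a linearly stable sustaining state, and it was conjectured there that a large droplet of this state spreads. Neither paper treats the limit $t\to\infty$ at fixed $\gamma$.

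For systems of this kind, block constructions \cite{D95} can produce a stationary measure from information on the mean-field equations. They do not show that it is unique, or that the process converges to it. Complete convergence theorems beyond the contact process have used special structure, such as a hierarchy of species \cite{DM}, an annihilating dual \cite{CP}, or one-dimensional shielding close to the ordinary contact process \cite{MSTV}.

We show here that stability properties of the mean-field equations suffice. Theorem~\ref{t:gen} says this for general pair interactions, under the hypotheses (L) and (A) of section~\ref{s:stat}. Theorem~\ref{t:gcp} applies it to the generalized contact process with small $\gamma$, for all $\lambda>1$ if $k=2$ and for $\lambda>3-2/k$ if $k\ge3$.

The main difficulty is that linear stability involves cancellations between perturbations of opposite sign, which are lost if one counts disagreements in a coupling. We keep them by showing that the averaged discrete gradient of the semigroup nearly solves the adjoint linearized equation. Gradient bounds as a route to ergodicity are classical \cite{Li,BE}. We also borrow weighted energies (see e.g.\ \cite{GS}), the coupling with independent particles \cite{Sz}, and the contour argument for oriented percolation \cite{D84}.

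\section{Macroscopic Equations}

Let $Q^0,\dots,Q^k$ be generators of Markov chains on $\{0,\dots,k\}$, and put $Q(w)=\sum_lw_lQ^l$ for a row vector $w$. With $e_j$ the unit vectors, let
\[
m_\eta(x)=\sum_yp(x-y)\,e_{\eta(y)}.
\]
We consider the process in which site $x$ jumps from $i$ to $j\neq i$ at rate $Q(m_\eta(x))(i,j)$. Its generator is $\cL$ and its semigroup is $P_t$. In the generalized contact process every $Q^l$ contains the reset, and $Q^k$ also contains the jumps $j\to j+1$ at rate $\lambda k$.

The mean-field equation for probability vectors $v(x,t)$, $x\in X$, is
\begin{align}
\partial_tv=v\,Q(p*v).\label{e:mf}
\end{align}
We keep the lattice kernel $p$ and make our estimates uniform in small $\gamma$. Constants $c,C>0$ never depend on $\gamma$ and may change from line to line. We use the sup norm on $\mathbb R^d$ and the $\ell^1$ norm on row vectors, and write $B(z,L)=\{x\in X:|x-z|\le L\}$ for $z\in\mathbb R^d$.

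For the generalized contact process, with $a=v_k$, $R=p*a$ and $\rho=\lambda kR$, equation \eqref{e:mf} reads
\begin{align}
\dot v_0=a-\rho v_0,\qquad \dot v_j=\rho(v_{j-1}-v_j)\quad(0<j<k),\qquad \dot a=-a+\rho v_{k-1}.\label{e:gcp}
\end{align}
For $\lambda>1$ its sustaining state is $\bar v_j=1/(\lambda k)$ for $j<k$, and $\bar v_k=\bar a=1-1/\lambda$.

In general we fix a probability vector $\bar v$ with positive entries such that $\bar Q=Q(\bar v)$ is irreducible and $\bar v\bar Q=0$. Put $\Delta(x,t)=|p*v(x,t)-\bar v|$. Duhamel's formula gives
\begin{align}
|v(x,t)-v(x,0)e^{t\bar Q}|\le C\int_0^t\Delta(x,s)\,ds.\label{e:duh}
\end{align}
Hence $\Delta(\cdot,t)\le\Delta(\cdot,0)+C\int_0^tp*\Delta\,ds$, and $n$ iterations yield
\begin{align}
\Delta(x,t)\le e^{Ct}\sup_{B(x,n)}\Delta(\cdot,0)+2(Ct)^n/n!.\label{e:gron}
\end{align}

\section{Stationary States}\label{s:stat}

Our two hypotheses concern only the deterministic equation \eqref{e:mf}.

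\medskip\noindent{\bf (L) Linear stability.} For every $\mu\in[-1,1]$, the eigenvalues of $w\mapsto w\bar Q+\mu\,\bar vQ(w)$ on $\{\sum_j w_j=0\}$ have negative real part.

\medskip\noindent{\bf (A) Attraction of droplets.} For all $\delta_1,L_1>0$ there are $\delta,L>0$ such that, for all small $\gamma$, every solution with $\Delta(\cdot,0)\le\delta$ on $B(z,L)$ has two properties. First, $\Delta(\cdot,t)\le\delta_1$ on $B(z,L_1)$ for all $t\ge0$. Second, for each $L'$, $\sup_{B(z,L')}\Delta(\cdot,t)\to0$ as $t\to\infty$, uniformly in $\gamma$, $z$ and the solution.

\medskip
A configuration $\eta$ is called \emph{$\delta$-close} on a set if $|m_\eta-\bar v|\le\delta$ there.

\begin{theorem}\label{t:gen}
Let $\bar v$ be as above, and assume {\rm(L)} and {\rm(A)}. There are $\delta,M,c,C>0$ such that for all small $\gamma$ the process has a translation invariant stationary measure $\nu_\gamma$ with the following property. If $\eta$ is $\delta$-close on $B(0,K)$, $M\le K\le\infty$, and $f$ is a function of the sites in $B(0,ct)$ with $|f|\le1$, then
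\begin{align}
|P_tf(\eta)-\nu_\gamma(f)|\le CNe^{-ct}+e^{-cNK}.\label{e:main}
\end{align}
The one-site marginal of $\nu_\gamma$ tends to $\bar v$ as $\gamma\to0$.
\end{theorem}

In the generalized contact process, call a configuration extinct if it has no active site, and let $\tau$ be the time at which the process becomes extinct.

\begin{theorem}\label{t:gcp}
Consider the generalized contact process with
\begin{align}
k=2,\ \lambda>1,\qquad\text{or}\qquad k\ge3,\ \lambda>3-2/k.\label{e:range}
\end{align}
Then {\rm(L)} and {\rm(A)} hold, and for $\gamma<\gamma_0(k,\lambda,d,J)$ the following are true.
\begin{enumerate}
\item For every configuration $\eta$ and every continuous $f$,
\[
\lim_{t\to\infty}P_tf(\eta)=\E_\eta[f(\eta_\tau);\tau<\infty]+\Pp_\eta(\tau=\infty)\,\nu_\gamma(f).
\]
\item The measure $\nu_\gamma$ gives no mass to extinct configurations. The stationary measures are exactly the mixtures of $\nu_\gamma$ and measures on extinct configurations.
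\item $\Pp_\eta(\tau=\infty)>0$ whenever $\eta$ has an active site. If $\eta$ is $\delta$-close on $B(0,K)$ with $K\ge M$, then $\Pp_\eta(\tau<\infty)\le e^{-cNK}$, whatever $\eta$ is elsewhere.
\end{enumerate}
If instead $\lambda<1$, then for all $k$ and $\gamma$ every stationary measure is carried by the extinct configurations.
\end{theorem}

In particular, for $k=2$ the infimum of the $\lambda$ that admit an active stationary measure tends to $1$ as $\gamma\to0$. In the range \eqref{e:range}, part (3) and \eqref{e:main} give a version of the droplet conjecture of \cite{CL} for the particle system itself.

\section{Stability of the Sustaining State}\label{s:lyap}

In this section we verify (L) and (A) for \eqref{e:gcp}.

\medskip\noindent{\bf Linear stability.} Property (L) holds for all $k$ and $\lambda>1$, by the calculation in \cite[section 5]{CL}. Indeed, with $\alpha=k(\lambda-1)$ and $\beta=(1-\mu)/\alpha\ge0$, the eigenvalues are $\alpha(y-1)$, where $y^k+\beta\sum_{j=0}^{k-1}y^j=0$. Thus $y\ne1$ and $y^k(y-1+\beta)=\beta$. Taking absolute values excludes $\operatorname{Re}y\ge1$.

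\medskip\noindent{\bf A Lyapunov function.} We first look at one site with an arbitrary input.

\begin{lemma}\label{l:lyap}
Assume \eqref{e:range}. Let $\Phi(s)=(s-\bar a)^2$ if $k=2$, and $\Phi(s)=|s-\bar a|$ if $k\ge3$. There is a Lipschitz function $U$, with $U(\bar v)=0$ and $U(v)\ge c|v-\bar v|^2$, such that for every solution of \eqref{e:gcp} with continuous input $R(t)\in[0,1]$, and almost all $t$,
\begin{align}
\frac{d}{dt}U(v)\le\Phi(R)-\Phi(a)-cR\,\Phi(a).\label{e:lyap}
\end{align}
\end{lemma}

\begin{proof}
Put $b=a-\bar a$ and $u=R-a$.

\emph{The case $k=2$.} With $w=v_1-\bar v_1$ we have $\dot b=u+\rho w$ and $\dot w=-\rho(b+2w)$. Therefore
\[
\frac d{dt}(b^2+w^2)=2bu-4\rho w^2=\Phi(R)-\Phi(a)-u^2-4\rho w^2.
\]
Let $\psi(b)=\max(b,-\bar a/2)$. Since $b\ge-\bar a$, we have $b\psi(b)\ge b^2/2$ and $|\psi(b)|\le|b|$, so
\[
\frac d{dt}\big(\psi(b)w\big)\le\mathbf 1\{a\ge\bar a/2\}\,|uw|+5\rho w^2-\rho b^2/4.
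\]
If $a\ge\bar a/2$, then $R+|u|\ge\bar a/2$, and hence $|uw|\le C(R+|u|)|uw|\le C(u^2+\rho w^2)$. So $U=b^2+w^2+\varepsilon\psi(b)w$ works for small $\varepsilon>0$.

\emph{The case $k\ge3$.} Let $\varepsilon=\lambda-3+2/k>0$, so that $2-2/k=\lambda\bar a-\varepsilon$. Put $Z_j=\sum_{i>j}(v_i-\bar v_i)$. Then $Z_{-1}=0$, $Z_{k-1}=b$, and $\dot Z_j=\rho(Z_{j-1}-Z_j)+u$ for $0\le j<k$. Take $U=k^{-1}\sum_{j=0}^{k-1}|Z_j|$. The terms containing $\rho$ telescope, giving
\[
\dot U\le-\lambda R|b|+\frac uk\sum_{j=0}^{k-1}\operatorname{sign}Z_j.
\]
If $bu\ge0$, then $|u|=\Phi(R)-\Phi(a)$ and we are done.

Suppose $bu<0$, and let $\theta\ge1/k$ be the fraction of the $Z_j$ that have the sign of $b$. The last term above is at most $(1-2\theta)|u|$, while $\Phi(R)-\Phi(a)=|u|-2\min(|u|,|b|)$. It is therefore enough to show that
\begin{align}
2\min(|u|,|b|)-2\theta|u|\le(\lambda-\varepsilon)R|b|.\label{e:cases}
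\end{align}
If $R\ge\bar a$, or if $a<R<\bar a$, then $\min(|u|,|b|)\le R|b|/\bar a$. The left side of \eqref{e:cases} is then at most $(2-2/k)R|b|/\bar a$, which suffices. In the remaining case $R<\bar a<a$ and $|u|=b+(\bar a-R)$. Since $Z_j\ge b-(k-1-j)/(\lambda k)$ and $\lambda b\le1$, we also have $\theta\ge\lambda b$. The left side of \eqref{e:cases} is then at most
\[
(2-2/k)b-2\lambda b(\bar a-R)\le(\lambda R-\varepsilon)b\le(\lambda-\varepsilon)Rb.\qedhere
\]
\end{proof}

\begin{proposition}\label{p:A}
Under \eqref{e:range}, property {\rm(A)} holds.
\end{proposition}

\begin{proof}
Let $\chi(x)=N^{-1}e^{-\theta|x-z|}$ with $0<\theta\le1$, and put
\[
\mathcal E(t)=\sum_x\chi\,U(v),\qquad D(t)=\sum_x\chi\,R\,\Phi(a).
\]
For $s,s'\in[0,1]$ we have $|\Phi(s)-\Phi(s')|\le C\,(s\Phi(s')+s'\Phi(s))$, as one checks by comparing each of $s,s'$ with $\bar a/2$. Jensen's inequality and the symmetry of $p$ now give
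\[
\sum_x\chi\,(\Phi(R)-\Phi(a))\le\frac12\sum_{x,y}p(x-y)(\chi(x)-\chi(y))\big(\Phi(a(y))-\Phi(a(x))\big)\le C\theta D.
\]
Fix $\theta$ so small that \eqref{e:lyap} yields $\dot{\mathcal E}\le-cD$.

We use two facts about $\mathcal E$. The first is that $\Delta^2\le Ce^{\theta L'}\mathcal E$ on $B(z,L')$, since $p\le C/N$. For the second, note that the rates depend on $p*v$ only through $R$, so \eqref{e:duh} holds with $|R-\bar a|$ in place of $\Delta$. As $\bar Q$ is irreducible, for each $\varepsilon>0$ there are $T',L',\varepsilon'$ such that
\begin{align}
|R-\bar a|\le\varepsilon'\ \text{ on }B(z,L')\times[t,t+T']\quad\Longrightarrow\quad\mathcal E(t+T')\le\varepsilon.\label{e:relax}
\end{align}

Take $\delta$ small and $L$ large. By \eqref{e:gron}, the first property in (A) holds up to time $T'$, and the hypothesis of \eqref{e:relax} holds at $t=0$. If $\varepsilon$ was chosen small, the monotonicity of $\mathcal E$ gives the first property at all later times. We may assume $\delta_1\le\bar a/2$ and $L_1\ge1$, so that $R\ge\bar a/2$ on $B(z,1)$ at all times.

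For the second property, partition space into cubes of a fixed size, small enough that $p(x-y)\ge c/N$ for $x,y$ in distinct adjacent cubes $I,I'$. Within distance $L'+3$ of $z$, the averages over such cubes satisfy
\[
\langle a\rangle_I\,\langle\Phi(a)\rangle_{I'}\le C(L')D.
\]
Some cube within distance $2$ of $z$ has $\langle a\rangle\ge c$. If $D$ is small, its neighbors have small $\langle\Phi(a)\rangle$, and hence $\langle a\rangle\ge\bar a/2$. Passing from cube to cube, we obtain $|R-\bar a|\le\varepsilon'$ on $B(z,L')$ whenever $D$ is below a constant depending on $\varepsilon'$ and $L'$. Now $D$ is uniformly Lipschitz in $t$, and $\int_0^\infty D\,dt\le C$. So this happens throughout some interval of length $T'$ that ends before a uniformly bounded time. By \eqref{e:relax} and monotonicity, $\mathcal E(t)\to0$ uniformly.
\end{proof}

\section{The particle system over bounded times}

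We return to general pair interactions. For each site $x$ and each pair $i\ne j$, take a Poisson process of marks $(t,u)\in\mathbb R_+\times[0,Q_*]$ of unit intensity, where $Q_*$ is the largest rate in the $Q^l$. At a mark, $x$ jumps to $j$ if it is in state $i$ and $u\le Q(m_\eta(x))(i,j)$. We shall also allow \emph{interventions}: at finitely many prescribed times, a prescribed site is put in a prescribed state.

\begin{lemma}\label{l:lln}
Given $\varepsilon,L,T$, there are $L',c>0$ such that the following holds for small $\gamma$ and all $z$. Let $v$ solve \eqref{e:mf}, and start the process from the product law with marginals $v(x,0)$. Allow at most $\sqrt N$ interventions in $B(z,L')$. There is an event of probability at least $1-e^{-cN}$, determined by the initial states and marks in $B(z,L')$, on which $|m_{\eta_t}-p*v(\cdot,t)|\le\varepsilon$ on $B(z,L)$ for all $t\le T$.
\end{lemma}

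\begin{proof}
Let $\xi_t$ use the same initial states and marks, with $p*v$ in place of $m_\eta$ and no interventions. The $\xi_t(x)$ are independent, with laws $v(x,t)$. Put
\[
\Theta(x,t)=\varepsilon\exp\big(\Lambda(t-T)+(|x-z|-L)_+\big).
\]
Let $I_t(x)$ indicate that $x$ has a mark $(s,u)$ with $s\le t$ and $|u-Q(p*v(x,s))(i,j)|\le Q_*\Theta(x,s)$. Then $\E I_t\le C\Theta/\Lambda$. Choose $\Lambda$ so that $p*\E I_t\le\Theta/16$, and then $L'>L+1$ so that $\Theta\ge2$ outside $B(z,L'-1)$. Our event is
\[
|m_{\xi_t}-p*v|\le\Theta/8\quad\text{and}\quad p*I_t\le\Theta/8\qquad\text{on }B(z,L'-1)\times[0,T].
\]
To bound its probability, apply Hoeffding's inequality at each of the $O(N)$ sites and at each time of a fixed fine grid. Apply it also to the $p$-weighted fraction of sites having a mark between consecutive grid times. Since $\Theta\ge\varepsilon e^{-\Lambda T}$, the event fails with probability at most $e^{-cN}$.

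Up to and including the first time at which $|m_\eta-p*v|\le\Theta$ fails somewhere, $\eta_t(x)=\xi_t(x)$ unless $I_t(x)=1$ or $x$ has had an intervention. On our event this gives
\[
|m_{\eta_t}-p*v|\le\Theta/8+2\Theta/8+CN^{-1/2}\le\Theta/2
\]
on $B(z,L'-1)$. Outside that ball the bound by $\Theta$ is trivial. So there is no such first time in $[0,T]$.
\end{proof}

For each $\delta>0$ and small $\gamma$ there is a configuration $\sigma$ that is $\delta$-close everywhere. To get one, sample the sites of a box of side about $3$ independently from $\bar v$, extend periodically, and use Hoeffding's inequality.

\section{Linear stability and loss of memory}

Let $\eta^{y,j}$ be $\eta$ with the state at $y$ set to $j$. Put $f^{y,j}(\eta)=f(\eta^{y,j})$ and
\[
\Gamma f(y,\eta)=\sum_j\big(f^{y,j}(\eta)-f^{y,0}(\eta)\big)^2.
\]
Let $\mathcal D$ be the algebra of continuous $f$ with $\sum_y\sup_\eta\Gamma f(y,\eta)^{1/2}<\infty$. It lies in the domain of $\cL$ and is preserved by $P_t$ \cite[Theorem I.3.9]{Li}.

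Given $S\ge1$, we add a walker $Y_t\in X$ to the process. When an independent Poisson clock of rate $1/S$ rings, the state at $Y$ is set to a uniformly chosen value, and then $Y$ makes a step with law $p$. Write $\hat\E_{y,\eta}$ for the expectation. The generator is $\hat\cL=\cL+(\cK-1)/S$, where
\[
\cK F(y,\eta)=\frac1{k+1}\sum_{j,z}p(z-y)F(z,\eta^{y,j}).
\]

\begin{proposition}\label{p:grad}
Assume {\rm(L)}. There are $S,\delta_1,L_1$ and $C_1\ge1$, and for each small $\gamma$ a probability $q$ on $X$ with $\sum_yq(y)e^{|y|}\le C_1$, such that for all $f\in\mathcal D$
\begin{align}
\Gamma(P_Sf)(x,\eta)\le\kappa(x,\eta)\sum_yq(y-x)\,\hat\E_{y,\eta}\,\Gamma f(Y_S,\eta_S).\label{e:grad}
\end{align}
Here $\kappa(x,\eta)=1/2$ if $\eta$ is $\delta_1$-close on $B(x,L_1)$, and $\kappa(x,\eta)=C_1$ otherwise.
\end{proposition}

\begin{proof}
In this proof only the constants written $C_S$ depend on $S$. Fix the initial configuration $\eta$, and let $\E$ refer to the process without the walker. Put
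\[
u_t=P_{S-t}f,\quad G_t^{y,j}=u_t^{y,j}-u_t^{y,0},\quad\Gamma_t=\Gamma u_t,\quad\Psi(y)=\hat\E_{y,\eta}\Gamma f(Y_S,\eta_S).
\]
We measure the distance from $\bar v$ near $y$ by
\[
\omega(y)=N^{-1/2}+\sup_{t\le S}\E\max_{B(y,2)}|m_{\eta_t}-\bar v|\le3.
\]

\emph{Step 1: an exact equation.} The action on the other sites of a site $y$ in state $l$ is
\[
A_y^l\varphi(\zeta)=\sum_zp(z-y)\sum_iQ^l(\zeta(z),i)\,\varphi(\zeta^{z,i}).
\]
It does not change the state at $y$, because $p(0)=0$. Comparing $\cL(u_t^{y,j})$ with $(\cL u_t)^{y,j}$ at a configuration $\zeta$, we find
\begin{align}
-(\partial_t+\cL)u_t^{y,j}=\sum_iQ(m_\zeta(y))(j,i)\,G_t^{y,i}+\big(A_y^j-A_y^{\zeta(y)}\big)u_t^{y,j}.\label{e:exact}
\end{align}
The rows of $Q^l$ sum to zero, so
\begin{align}
|A_y^lu_t^{y,j}|^2\le C\,\cK\Gamma_t(y,\cdot).\label{e:crude}
\end{align}
Let
\[
\cC\varphi=\cL\varphi^2-2\varphi\cL\varphi=\sum_{z,i}Q(m_\zeta(z))(\zeta(z),i)\,\big(\varphi(\zeta^{z,i})-\varphi(\zeta)\big)^2.
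\]
By \eqref{e:exact}, \eqref{e:crude} and Young's inequality, $(\partial_t+\cL)\Gamma_t\ge\sum_j\cC G_t^{y,j}-C_S\Gamma_t-\cK\Gamma_t/(2S)$. Hence, with a larger $C_S$,
\[
(\partial_t+\hat\cL+C_S)\Gamma_t\ge\Gamma_t+\frac{\cK\Gamma_t}{2S}+\sum_j\cC G_t^{y,j}\ge0.
\]
Apply Dynkin's formula to $e^{C_St}\Gamma_t(Y_t,\eta_t)$. In the time integral keep only the event, of probability $1/e$, that the clock does not ring. This gives
\begin{align}
\E\int_0^S\Big(\Gamma_t(y,\eta_t)+\cK\Gamma_t(y,\eta_t)+\sum_j\cC G_t^{y,j}(\eta_t)\Big)dt\le C_S\Psi(y).\label{e:energy}
\end{align}
The same event shows that $\E\,\Gamma_S(y,\eta_S)\le e\Psi(y)$.

\emph{Step 2: second differences are small.} If $m\ge\bar v/2$ entrywise, then $Q^l(i,j)\le CQ(m)(i,j)$ for $i\ne j$. Also $\sum_xp(x)^2\le C/N$. So for $z\in B(y,1)$ and any $\varphi$, the Cauchy--Schwarz inequality gives
\begin{align}
|A_z^l\varphi(\eta_t)|\le CN^{-1/2}\big(\cC\varphi(\eta_t)\big)^{1/2}\label{e:small}
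\end{align}
outside an event of probability at most $C\omega(y)$. Use this with $\varphi=G_t^{y,j}$, and use \eqref{e:crude} on the exceptional event. With \eqref{e:energy} we get
\begin{align}
\E\int_0^S|A_y^lG_t^{y,j}(\eta_t)|\,dt\le C_S\big(\omega(y)\Psi(y)\big)^{1/2}.\label{e:second}
\end{align}

\emph{Step 3: one site is nearly independent of all the others.} Let $\pi_t(z)=e_{\eta(z)}e^{t\bar Q}$. Fix $z\in B(y,1)$, $t\le S$ and a state $i$. We claim that for every local $\varphi$ with $|\varphi|\le1$ that does not depend on the state at $z$,
\begin{align}
\big|\E\big[(\mathbf 1\{\eta_t(z)=i\}-\pi_t(z)_i)\,\varphi(\eta_t)\big]\big|\le C_S\,\omega(y).\label{e:indep}
\end{align}
Let $P^\circ$ be the semigroup of the other sites when $z$ is frozen in state $0$, and put $\varphi_s=P^\circ_{t-s}\varphi$. Then $(\partial_s+\cL)\varphi_s=(A_z^{\zeta(z)}-A_z^0)\varphi_s$, which is bounded by $C$. Dynkin's formula for $\varphi_s^2$ gives $\E\int_0^t\cC\varphi_s\,ds\le C_S$. By \eqref{e:small} it follows that
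\[
\E\int_0^t|(\partial_s+\cL)\varphi_s(\eta_s)|\,ds\le C_S\,\omega(y).
\]
Next put $\psi_s(\zeta)=e^{(t-s)\bar Q}(\zeta(z),i)-\pi_t(z)_i$. Then $\psi_0(\eta)=0$, $|\psi_s|\le1$, and $|(\partial_s+\cL)\psi_s|\le C|m_\zeta(z)-\bar v|$. Since $\varphi_s$ and $\psi_s$ depend on disjoint sets of sites, $\cL$ obeys the Leibniz rule on their product. Dynkin's formula for $\varphi_s\psi_s$ proves \eqref{e:indep}.

By \eqref{e:indep}, the conditional expectation of $\mathbf 1\{\eta_t(z)=i\}-\pi_t(z)_i$, given the states of all other sites at time $t$, has $L^1$ norm at most $C_S\omega(y)$. Being bounded by $1$, it has $L^2$ norm at most $C_S\omega(y)^{1/2}$. Test it against $G_t^{z,j}$, which does not depend on the state at $z$. Let $g_t(z)$ be the column vector with entries $\E G_t^{z,j}(\eta_t)$. Since $\sum_zp(z-y)\Gamma_t(z,\cdot)\le(k+1)\cK\Gamma_t(y,\cdot)$, we obtain
\begin{align}
\Big|\E A_y^lu_t(\eta_t)-\sum_zp(z-y)\,\pi_t(z)Q^lg_t(z)\Big|\le C_S\big(\omega(y)\,\E\,\cK\Gamma_t(y,\eta_t)\big)^{1/2}.\label{e:close}
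\end{align}

\emph{Step 4: the linearized equation.} Regard $g_t(y)$ modulo constant vectors, with norm $|g|^2=\sum_j(g_j-g_0)^2$. Take expectations in \eqref{e:exact}, and replace $Q(m_\zeta(y))$ by $\bar Q$. In the last term use
\[
A_y^lu_t^{y,j}=A_y^lu_t+A_y^lG_t^{y,j}-A_y^lG_t^{y,\zeta(y)}.
\]
The term $A_y^{\zeta(y)}u_t$ does not depend on $j$, so it vanishes modulo constants. By \eqref{e:energy}, \eqref{e:second} and \eqref{e:close},
\begin{align}
-\partial_tg_t(y)&=\bar Qg_t(y)+\Big(\sum_zp(z-y)\,\pi_t(z)Q^jg_t(z)\Big)_j+r_t(y),\label{e:lin}\\
\int_0^S|r_t(y)|\,dt&\le C_S\big(\omega(y)\Psi(y)\big)^{1/2}.\label{e:rem}
\end{align}

If $\pi_t$ is replaced by $\bar v$, the operator in \eqref{e:lin} becomes $\mathsf M=\bar Q+Wp$. Here $(Wg)_j=\bar vQ^jg$, and $p$ acts by convolution. The Fourier transform of $p$ takes values $\mu\in[-1,1]$, and $\bar Q+\mu W$ is the adjoint of the map in (L). By compactness in $\mu$, both $e^{t\mathsf M}$ on $\ell^2(X)$ and $e^{t\bar Q}$ have norm at most $Ce^{-ct}$.

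Let $h_t(y)$ be the norm of the convolution kernel of $e^{t\mathsf M}$ at $y$. We claim that
\begin{align}
\|h_t\|_1\le Ce^{-ct}.\label{e:l1}
\end{align}
The power series shows that $h_t$ is bounded by the kernel of $e^{Ct(1+p)}$, so $\sum_yh_t(y)e^{|y|}\le e^{Ct}$. Thus the sites outside a ball of radius $C'(1+t)$ contribute at most $e^{-t}$, and this ball has at most $C(1+t)^dN$ sites. The kernel of
\[
e^{t\mathsf M}-e^{t\bar Q}=\int_0^te^{(t-s)\mathsf M}\,Wp\,e^{s\bar Q}\,ds
\]
has $\ell^2$ norm at most $Cte^{-ct}\|p\|_2\le Cte^{-ct}N^{-1/2}$. The Cauchy--Schwarz inequality on the ball gives \eqref{e:l1}.

\emph{Step 5: conclusion.} We have $|\pi_t(z)-\bar v|\le Ce^{-ct}$. Iterating Duhamel's formula in \eqref{e:lin} therefore gives
\[
|g_0|\le H_S*|g_S|+\int_0^SH_s*|r_s|\,ds,\qquad H_s=h_s+C\int_0^se^{-ct}\,H_t*p*h_{s-t}\,dt.
\]
Here $g_0$ is $g_t$ at $t=0$. By \eqref{e:l1} and Gronwall's inequality, $\|H_s\|_1\le Ce^{-cs}$. For $s\le S$ we also have $H_s\le C_Sq_1$, where $q_1$ is the kernel of $e^{CS(1+p)}$ normalized to be a probability.

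Now $|g_0(x)|^2=\Gamma(P_Sf)(x,\eta)$ and $|g_S|^2\le e\Psi$. By \eqref{e:rem} and Cauchy--Schwarz,
\[
\Gamma(P_Sf)(\cdot,\eta)\le2e\|H_S\|_1\,(H_S*\Psi)+C_S\,(q_1*\omega)\,(q_1*\Psi).
\]
Fix $S$ with $2e\|H_S\|_1\le1/4$. Add mass at the origin to make $H_S$ a probability $q_0$, and put $q=(q_0+q_1)/2$. Since $\omega\le3$, \eqref{e:grad} always holds with some constant $C_1$. It holds with $1/2$ if $C_S(q_1*\omega)(x)\le1/4$. The kernels $q_1$ have a uniformly bounded exponential moment. So by \eqref{e:gron} and Lemma~\ref{l:lln}, this last condition is met when $\eta$ is $\delta_1$-close on $B(x,L_1)$, with $L_1$ large and $\delta_1,\gamma$ small.
\end{proof}

\section{Convergence to the stationary state}\label{s:conv}

We now prove Theorem~\ref{t:gen}. Holes of every size appear in the active region, and we must show that the walker of Proposition~\ref{p:grad} spends little time in them.

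\medskip\noindent{\bf Blocks.} Take $\delta$ and $L\ge1$ from (A), applied with $\delta_1/2$ and $L_1+1$. We are free to decrease $\delta$. Say that $\eta$ is \emph{good at} $z\in\Z^d$ if it is $\delta$-close on $B(z,L)$. By (A) and Lemma~\ref{l:lln}, there are a multiple $T$ of $S$ and a radius $L'$ for which the following holds.

\smallskip\noindent(B) Start from a product law with $\Delta(\cdot,0)\le\delta$ on $B(z,L)$, and allow at most $\sqrt N$ interventions in $B(z,L')$. Outside an event of probability at most $e^{-cN}$, determined in $B(z,L')$, the process is $\delta_1$-close on $B(z,L_1+1)$ during $[0,2T]$, and is good at every $z'$ with $|z'-z|\le2$ during $[T,2T]$.

\smallskip
A block is a point $(z,i)\in\Z^d\times\Z$, and $i$ is its level. Below, certain blocks are declared good, and certain good blocks are declared to fail. A block $o=(0,-n_0)$ will be good, and we will always have the rule
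\begin{align}
(z,i)\text{ good and not failed}\ \Longrightarrow\ (z',i+1)\text{ good for all }|z'-z|\le2.\label{e:rule}
\end{align}
For an integer $\ell\ge1$, a \emph{barrier of size $\ell$ at} a block $w$ is a set of at least $\ell/4$ failed blocks, lying on a path that starts at $w$ and has $2\ell$ steps of length at most $4$. It lies within distance $8\ell$ of $w$. At most $C_2^\ell$ sets can be such a barrier, where $C_2=C_2(d)$.

\begin{lemma}\label{l:bar}
If $(z,i)$ is not good and $|z|<i+n_0$, there is a barrier at $(z,i)$ or at $o$.
\end{lemma}

\begin{proof}
Put $n=i+n_0$, $r=\lfloor n/2\rfloor$ and $r'=n-r$, and let $\mathbf e$ be a coordinate vector of $\Z^d$. Choose a path $z_0=0,z_1,\dots,z_n=z-(r-r')\mathbf e$ with steps of length at most $1$. Identify the point $(x,y)$ of $\{0,\dots,r\}\times\{0,\dots,r'\}$ with the block $(z_{x+y}+(x-y)\mathbf e,\ x+y-n_0)$. This map is injective, $(0,0)$ is good, and $(r,r')$ is not. By \eqref{e:rule}, a good point has failed if its north or east neighbor is not good.

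Draw the dual edges separating good from non-good points, oriented with the good point on the right. At each interior dual vertex as many edges arrive as leave. Through the left and top sides together, one more edge enters than exits. So a self-avoiding oriented dual path, of length $\ell$ say, enters through the left or top side and exits through the bottom or right side.

Along this path $x-y$ goes from a negative to a nonnegative value, changing by one at each step. Hence at least $\ell/2$ steps go east or south, and the first good point on its right is within $\ell$ unit steps of $(0,0)$ or of $(r,r')$. Each east or south step has a failed point on its right, and no point is counted more than twice. Successive points on the right are equal, adjacent or diagonal neighbors. This gives a barrier of size $\ell$.
\end{proof}

\begin{proposition}\label{p:merge}
There is an integer $\Lambda$ such that the following holds for small $\gamma$. Let $n_0,n\ge1$ and $n_1\ge2\Lambda n$ be integers, let $t=(n_1+n)T$, and let $s,s'\in[0,T]$. If $\eta$ and $\zeta$ are good at all $|z|\le2n_0$, and $f$ depends on $B(0,n)$ with $|f|\le1$, then
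\[
|P_{t+s}f(\eta)-P_{t+s'}f(\zeta)|\le CNe^{-cn}+e^{-cNn_0}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: growth.} Run independent processes from $\eta$ and $\zeta$. Level $0$ refers to the initial configurations. Level $i\in[1,n_1]$ refers to the times $iT+s$ and $iT+s'$, respectively. A block at these levels is good if both processes are good there. A good block at a level in $[0,n_1)$ fails if the conclusion of \eqref{e:rule} is false. At levels $-n_0\le i<0$, the blocks with $|z|\le2(i+n_0)$ are declared good, and they never fail.

Let $\eta',\zeta'$ be the configurations at level $n_1$, and put $u=P_{nT}f$. We must estimate $\E[u(\eta')-u(\zeta')]$. By (B), every finite set $F$ of blocks satisfies
\begin{align}
\Pp(\text{all blocks of $F$ fail})\le e^{-cN|F|}.\label{e:fail}
\end{align}
Indeed, condition level by level, and keep at each level a fixed proportion of $F$ for which the balls $B(z,L')$ are disjoint.

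Let $\mathcal A$ be the event that there is no barrier at $o$ of size $\ell<n_1/8$. It is determined by the two processes up to level $n_1$. Failed blocks have nonnegative level, so a barrier at $o$ has size at least $n_0/8$. By \eqref{e:fail}, $2\Pp(\mathcal A^c)\le e^{-cNn_0}$.

\emph{Step 2: interpolation.} Let $\xi^\theta$ agree at each site, independently, with $\zeta'$ with probability $\theta$ and with $\eta'$ otherwise. Since $u\in\mathcal D$, differentiation in $\theta$ and Jensen's inequality give
\begin{align}
\E\big[|u(\eta')-u(\zeta')|;\mathcal A\big]\le2\int_0^1\sum_x\E\big[\Gamma u(x,\xi^\theta);\mathcal A\big]^{1/2}d\theta.\label{e:russo}
\end{align}
Fix $x$ and $\theta$, and iterate \eqref{e:grad} $n_2=nT/S$ times. This produces a walker starting at $x$, which makes an extra $q$-step at the start of each period $S$, and a process $\xi_t$ starting at $\xi^\theta$. Let $Y_j$ be the position at time $jS$, before the extra step. Then
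\begin{align}
\E\big[\Gamma u(x,\xi^\theta);\mathcal A\big]\le4k\,\E\big[\Pi;\ \mathcal A,\ |Y_{n_2}|\le n\big],\qquad\Pi=\prod_{j=0}^{n_2-1}\kappa(Y_j,\xi_{jS})\le C_1^{n_2}.\label{e:fk}
\end{align}

The total distance $\mathcal R$ traveled by the walker satisfies $\E e^{\mathcal R}\le(6C_1)^{n_2}$. Choose $\Lambda\ge4$ with $(6C_1^2)^{T/S}\le e^{\Lambda/4}$. Then $\E[\Pi;\mathcal R\ge r]\le e^{\Lambda n/4-r}$. For $|x|>\Lambda n$, this bounds \eqref{e:fk} by $4ke^{-|x|/2}$.

Now let $|x|\le\Lambda n$. The number of interventions made by the walker is Poisson with mean $n_2$. So for small $\gamma$, the walks with $\mathcal R>\Lambda n$ or with more than $N^{1/4}n$ interventions contribute at most $Ce^{-n}$ to \eqref{e:fk}. The walk and its interventions are independent of the marks and of $\xi^\theta$. We condition on any one of the remaining walks, together with its interventions.

\emph{Step 3: the walker meets few holes.} For $n_1<i\le n_1+n$, call $(z,i)$ good if $\xi_{(i-n_1)T}$ is good at $z$. A good block with $n_1\le i<n_1+n$ fails if the conclusion of \eqref{e:rule} is false. It also fails if $\xi$ is not $\delta_1$-close on $B(z,L_1+1)$ at some time of $[(i-n_1)T,(i-n_1+1)T]$. Call a block spoiled if more than $\sqrt N$ interventions occur in $B(z,L')$ during this interval. There are at most $CN^{-1/4}n$ spoiled blocks.

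Estimate \eqref{e:fail} holds for sets of unspoiled blocks at all levels. At level $n_1$ we use that, given $\eta'$ and $\zeta'$, the law of $\xi^\theta$ is a product. By convexity it satisfies the hypothesis of (B) wherever both $\eta'$ and $\zeta'$ are good.

Each of the $n$ levels in $[n_1,n_1+n)$ accounts for $T/S$ factors of $\Pi$. Call a level bad if one of its factors is not $1/2$. Choose $\alpha\in(0,1)$ with $2^{\alpha-1}C_1^\alpha\le2/3$. If fewer than $\alpha n$ levels are bad, then $\Pi\le(2/3)^n$.

Suppose that $\mathcal A$ occurs and at least $\alpha n$ levels are bad. At a bad level $i$, let $z$ be the integer point nearest to an offending $Y_j$, with a fixed rule for ties. Then $|z|<i+n_0$. The block $(z,i)$ either is not good, or has failed and is itself a barrier of size $1$. In both cases Lemma~\ref{l:bar} leaves us with a barrier at $(z,i)$ or at $o$.

A barrier at $o$ has size at least $n_1/8\ge n$, because of $\mathcal A$. If there is none, each bad level $i$ has a barrier of some size $\ell_i$. Vitali's covering lemma, applied to the intervals $[i-8\ell_i,i+8\ell_i]$, then selects disjoint barriers of total size at least $\alpha n/51$.

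In either case there are disjoint barriers of total size $\ell\ge\alpha n/51$, based at some of $n_2+1$ given blocks. They contain at least $\ell/4$ failed blocks, and for small $\gamma$ at least $\ell/8$ of these are unspoiled. Summing over the base points, the sizes and the sets, the probability of this is at most
\[
2^{n_2+1}\sum_{\ell\ge\alpha n/51}(2C_2)^\ell e^{-cN\ell/8}\le C_1^{-n_2}e^{-n}
\]
for small $\gamma$, uniformly in $n$. So \eqref{e:fk} is at most $C(2/3)^n$ for $|x|\le\Lambda n$. Summing over $x$ bounds \eqref{e:russo} by $CNe^{-cn}$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{t:gen}.} Let $\sigma$ be $\delta$-close everywhere. Apply Proposition~\ref{p:merge} with $\eta=\zeta=\sigma$, $n=\lfloor j/(2\Lambda+1)\rfloor$ and $n_1=j-n$, and let $n_0\to\infty$. For $f$ depending on $B(0,n)$, the oscillation of $P_tf(\sigma)$ over $[jT,(j+1)T]$ is at most $CNe^{-cj}$. So the law of the process started from $\sigma$ converges to a measure $\nu_\gamma$, at the rate stated in \eqref{e:main}. The limit is stationary because the process is Feller.

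Taking $\zeta=\sigma$ and $n_0=\lfloor(K-L)/2\rfloor$ in the proposition gives \eqref{e:main}, with $M=2L+4$. In particular $\nu_\gamma$ does not depend on the choice of $\sigma$. Since translates of $\sigma$ are also $\delta$-close everywhere, $\nu_\gamma$ is translation invariant.

Finally, by Lemma~\ref{l:bar} and \eqref{e:fail}, the process started from $\sigma$ is good at $0$ at each time $iT$ with probability at least $1-e^{-cN}$. So the one-site marginal of $\nu_\gamma$ is within $\delta+2e^{-cN}$ of $\bar v$. Here $\delta$ can be taken arbitrarily small, for correspondingly small $\gamma$, without changing $\nu_\gamma$. \qed

\section{Complete convergence}

We now prove Theorem~\ref{t:gcp}. By section~\ref{s:lyap}, Theorem~\ref{t:gen} applies, and we take $\delta<\bar a$.

\medskip\noindent{\bf Droplets survive.} Let $\eta$ be $\delta$-close on $B(0,K)$, and define blocks as in Step 1 above, for a single process and all levels. If the process is extinct at level $i$, no block from that level on is good, and so none fails. By Lemma~\ref{l:bar}, for each $i'>i$ there is then a barrier at $o$, or a barrier at $(0,i')$ of size at least $(i'-i)/8$. The probability of the second alternative tends to $0$ as $i'\to\infty$. Hence
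\begin{align}
\Pp_\eta(\tau<\infty)\le\Pp(\text{there is a barrier at }o)\le e^{-cNK}.\label{e:surv}
\end{align}

\noindent{\bf Survival produces droplets.} Fix $\gamma$ and $K$, and suppose that $x$ is active. Consider the following sequence of jumps. First the sites of $B(x,K+2)$ are activated one after another, each by an active nearest neighbor. Then each $y\in B(x,K+1)$ with $\sigma(y)<k$ is reset and raised to $\sigma(y)$. This is possible because $y$ interacts with a site that is active in $\sigma$, and that site is never reset.

These jumps occur, whatever happens elsewhere, if the marks in $B(x,K+2)\times[0,1]$ are exactly the required ones and have small $u$. So with probability at least some $c(K,\gamma)>0$, the configuration at time $1$ is $\delta$-close on $B(x,K)$. With \eqref{e:surv}, this proves (3).

Let $\varrho$ be the first integer time at which the configuration is $\delta$-close on $B(x,K)$ for some $x\in X$. By the Markov property, $\varrho<\infty$ almost surely on $\{\tau=\infty\}$. By \eqref{e:surv}, $\Pp(\varrho<\infty,\tau<\infty)\le e^{-cNK}$. Let $f$ be local, with $|f|\le1$. On $\{\varrho=\infty\}$ we have $f(\eta_t)\to f(\eta_\tau)$. On $\{\varrho<\infty\}$ we apply a translate of \eqref{e:main} at time $\varrho$. All limit points of $P_tf(\eta)$ are therefore within $3e^{-cNK}$ of the value in (1). Letting $K\to\infty$ proves (1), since local functions are dense.

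\medskip\noindent{\bf Stationary measures.} Integrating (1) against a stationary measure shows that it is a mixture as in (2), and every such mixture is stationary. For small $\gamma$, $\nu_\gamma$ has a positive density of active sites. Let $\nu'$ be $\nu_\gamma$ conditioned on not being extinct. It is stationary, because extinct configurations are absorbing. It is translation invariant, so it has infinitely many active sites and $\tau=\infty$ almost surely. By (1), $\nu'=\nu_\gamma$. This proves (2).

\medskip\noindent{\bf The case $\lambda<1$.} Let $F(x)$ be the expected time for which $x$ is active during $[0,t]$. Dynkin's formula for $\eta_t(x)/k\in[0,1]$ gives $F\le1+\lambda\,p*F$. Thus $F\le1/(1-\lambda)$ for all $t$, and no stationary measure has active sites. \qed

\medskip\noindent{\bf External drive.} The method also covers a uniform drive. Let $k=2$ and $\lambda>0$, and add $2\lambda h$, $h>0$, to the rates of both upward jumps. Then $\rho=2\lambda(R+h)$, and the fixed point has $\bar a=\lambda(\bar a+h)(1-\bar a)$ and $\bar v_0=\bar v_1$. With $\theta=\bar a/(\bar a+h)<1$, and $b,w$ as in Lemma~\ref{l:lyap},
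\[
\dot b=-b+\theta(R-\bar a)+\rho w,\qquad\dot w=-\rho(b+2w).
\]
For $|\mu|\le1$ the linearization has negative trace and positive determinant, so (L) holds. The function $U=b^2+w^2$ satisfies \eqref{e:lyap} with $c=1-\theta^2$, so the proof of Proposition~\ref{p:A} gives (A). Droplets now form from every configuration, so $\varrho<\infty$ almost surely. Hence for all $\lambda,h>0$ and $\gamma<\gamma_0(\lambda,h,d,J)$, the process converges from every configuration to a unique stationary measure.

\section{Traveling waves}

It was also conjectured in \cite{CL} that the front along which the sustaining state invades the resting state $e_0$ is unique. We prove this for the exponential kernel, by a phase plane comparison of the kind familiar for scalar fronts \cite{FM}. This section is independent of the preceding proofs. In it $x\in\mathbb R$, and $R=J*a$ in \eqref{e:gcp}.

\begin{theorem}
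Let $k\ge2$, $\lambda>1$ and $J(x)=e^{-|x|/b}/(2b)$. Up to translation there is at most one solution $v(Vt-x)$ with $v(-\infty)=e_0$ and $v(+\infty)=\bar v$. If it exists, its velocity $V$ is positive and proportional to $b$.
\end{theorem}

\begin{proof}
By scaling we take $b=1$. Then $R>0$, $R''=R-a$, and $R,R'\to0$ at $-\infty$. The function $Z=\sum_{j<k}jv_j/k\ge0$ vanishes at $-\infty$, and $VZ'=\lambda R(1-a-kv_{k-1})\ge R/2$ near $-\infty$. So $V>0$, and $R$ is integrable there.

Let $r=V^{-1}\int_{-\infty}^\xi R$ and $A=V^{-1}\int_{-\infty}^\xi a$, and use $r\in(0,\infty)$ as the independent variable in place of $\xi=Vt-x$. Then $v(r)$ is the law of a chain that starts at $0$, climbs at rate $\lambda k$, and resets at rate $1/R(r)$. Its expected number of resets is
\begin{align}
A(r)=\int_0^r\frac aR\,ds=\lambda k\int_0^rv_{k-1}\,ds-a(r),\label{e:A}
\end{align}
which is $o(r)$ as $r\to0$. The total number of jumps is a pure birth process, so increasing the function $R$ can only decrease $A$. Integrating $R''=R-a$ gives $dR/d\xi=V(r-A)$, and hence
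\begin{align}
R(r)^2=2V^2\int_0^r(s-A(s))\,ds.\label{e:R}
\end{align}

Suppose that two fronts have $V_1>V_2$. Since $R_i\sim V_ir$, we have $R_1>R_2$ for small $r$. As long as this holds, $A_1\le A_2$, and \eqref{e:R} gives $R_1/V_1\ge R_2/V_2$. So both inequalities hold for all $r$. This contradicts $R_1,R_2\to\bar a$.

Suppose now that $V_1=V_2$, and put $\varepsilon=\sup_{s\le r_0}|A_1(s)-A_2(s)|/s$ with $r_0$ small. By \eqref{e:R}, $|R_1/R_2-1|\le2\varepsilon$ on $(0,r_0]$. By Duhamel's formula, the two laws at $s\le r_0$ differ by at most $4\varepsilon A_1(s)$. Then \eqref{e:A} gives $|A_1(s)-A_2(s)|\le C\varepsilon A_1(s)\le\varepsilon s/2$, so $\varepsilon=0$. Beyond $r_0$, the functions $(v,A,R)$ solve a regular system of ordinary differential equations. The two fronts therefore coincide up to translation.
\end{proof}

\section{Conclusions}

For Kac pair interactions of large range, the deterministic properties (L) and (A) single out a stationary measure that attracts all large droplets. For the generalized contact process with $k=2$, this determines the long time behavior from every initial configuration for each $\lambda>1$, once $\gamma$ is small, and no active stationary measure exists for $\lambda<1$. For $k\ge3$ the same description holds when $\lambda>3-2/k$, and thus for every $k$ when $\lambda\ge3$.

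We have not treated $k\ge3$ with $1<\lambda\le3-2/k$. Property (L) holds there, so the conclusions of Theorem~\ref{t:gcp} follow for any parameters at which (A) can be verified. Our bound $\gamma_0$ depends on $\lambda$, and we do not obtain the rate at which the threshold approaches $1$. We have also not addressed the existence or stability of fronts, or their uniqueness for other kernels.

\end{document}
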